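# AN ADAPTIVE TRUST REGION ALGORITHM WITH NEAR-LINEAR SMOOTHED COMPLEXITY FOR GLOBAL PIECEWISE POLYNOMIAL LEAST SQUARES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization over $[-1,1]^n$ of a sum of $m$ squared residuals, each built from a bounded number of polynomials of bounded degree by adding and subtracting maxima. Under the exponential time hypothesis, no algorithm solves all such problems in time $C(n)m^{o(n)}$. Take any instance with coefficients in $[-1,1]$, and add independent Gaussian noise of standard deviation $\sigma\le1$ to every coefficient. We show that a branching trust region algorithm returns an exact global minimizer of the perturbed instance with probability at least $1-m^{-\log m}$. Its expected number of real arithmetic operations is $Cm(\sigma^{-1}\log m)^{O(n)}$, with $C$ independent of $m$ and $\sigma$. This is nearly linear in $m$ for fixed $n$ and $\sigma$. No small residual, growth condition or underlying true model is assumed, and the perturbed problem can have $\Omega(m^{(n-1)/2})$ strict local minimizers in expectation. Under the randomized exponential time hypothesis, no Turing machine algorithm attains an exponent $o(n)$ in $m/\sigma$. For fixed $\sigma$, we also obtain the bound $O(m^{1+\varepsilon})$ for fitting shallow ReLU networks of fixed size to perturbed data, over parameter boxes with distinct kinks and nonzero output weights.

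## 1. Introduction

The subject of this paper is the nonsmooth least squares problem

$$
\min_{x\in X}\;F(x)=\frac12\sum_{i=1}^m f_i(x)^2,\qquad X=[-1,1]^n, \tag{1.1}
$$

with residuals

$$
f_i(x)=p_i(x)+\sum_{j}s_{ij}\max_{l}g_{ijl}(x),\qquad s_{ij}\in\{-1,1\}. \tag{1.2}
$$

Here $p_i$ and $g_{ijl}$ are polynomials of degree at most $D$, where $D\ge1$, and each of the indices $j,l$ takes at most $k$ values. For suitable $k$, every continuous piecewise affine function and every max–min expression in polynomials has this form. We have in mind curve fitting, where $m$ is much larger than $n$ and the optimal residual is far from zero.

Qi [17] treated nonsmooth equations by a trust region method that linearizes a smooth part of $f$. For large residuals, Sun, Sampaio and Yuan [20] added a second-order term. Sheng, Yuan, Cui, Duan and Wang [18] combined a smooth approximation $P$ of $f$ from [6] with the vanishing radius of Fan and Yuan [8]. Their subproblem is

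$$
\min_d\ \tfrac12\|P+Jd\|^2+\tfrac12d^TBd\qquad\text{s.t.}\quad\|d\|\le\lambda\|J^TP\|,
$$

where $J$ is the Jacobian of $P$. Their experiments aim at global minimizers, while their theory concerns stationary points of the smoothed function. Fast methods for nonsmooth functions themselves have since been developed [10, 12], but their guarantees are also local.

Exact global minimizers can be found by enumerating the $m^{O(n)}$ regions on which $F$ is a polynomial, as Arora et al. [1] do for ReLU networks. Froese, Hertrich and Niedermeier [9] showed that, under the exponential time hypothesis, the exponent cannot be made $o(n)$, even for a single ReLU. To our knowledge, no exponent independent of $n$ was known for arbitrary instances under random perturbation.

The aim of this paper is to show that a smoothing trust region method solves the original nonsmooth problem, globally and exactly, in nearly linear time. We use the smoothed analysis of Spielman and Teng [19]. An adversary chooses all coefficients in (1.2) from $[-1,1]$, and each coefficient then receives independent $N(0,\sigma^2)$ noise. Our main result, Theorem 4.2, states that a global minimizer of the perturbed problem is found, with probability at least $1-m^{-\log m}$, in an expected number of

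$$
C(n,k,D)\;m\left(\frac{\log m}{\sigma}\right)^{O(n)} \tag{1.3}
$$

real arithmetic operations. Thus the exponent of $m$ drops from order $n$ to one, up to logarithms.

The proof rests on two estimates of the same size. Suppose that $N$ kinks cross a cube of radius $\Delta$.

1. Because of cancellation, $F$ is within about $\Delta\sqrt N$ of a polynomial on the cube. Hence the cube can be discarded unless it is optimal up to this tolerance.
2. The same $N$ kinks yield a change of the constant terms, of Euclidean length at most one, which adds to $F$ a conical well of slope about $\sqrt N$ at the cube.

A short change of a Gaussian vector hardly affects probabilities. Therefore a cube is not much more likely to be nearly optimal than to lie close to the global minimizer. Only a few cubes can lie close to one point, so few cubes survive. This argument replaces the usual growth condition, and it applies even when the mean of $F$ is flat.

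Several ingredients come from earlier work. Bounding branch and bound by counting nearly optimal cells is the approach of Munos [14]. The closest analysis is that of Grill, Valko and Munos [11], who optimize a one-dimensional Brownian path with polylogarithmically many evaluations, using its decomposition into meanders. Isolation of an optimum by random weights goes back to [13], and it enters smoothed analysis in [3]. Merging residuals that stay on one side of their kinks is used for convex quantile regression in [16]. Recent related work treats near-maximizers of general Gaussian processes [15], the smoothed iteration complexity of local methods [7], and the gap between population and empirical nonsmooth landscapes [22]. The new step here is isolation at every scale by the kinks themselves.

Section 2 fixes notation and recalls three tools. Section 3 gives the algorithm and proves that it finds a global minimizer. Section 4 bounds its cost. Section 5 treats networks and splines, counts local minimizers in an example, and proves a lower bound. Section 6 concludes.

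We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A *cube* with center $c$ and radius $\Delta$ is the set $\{x:\|x-c\|_\infty\le\Delta\}$. Always $m\ge2$ and $0<\sigma\le1$.

## 2. Preliminary

To include networks, we work with a wider class than (1.2). Split $x=(u,v)$, where $v$ is nonempty and $u$ may be empty, and let

$$
f_i(x)=\phi_i(x)+\sigma\xi_i,\qquad
\phi_i(x)=p_i(x)+\sum_j a_{ij}(x)\max_l g_{ijl}(v). \tag{2.1}
$$

All polynomials have degree at most $D$, and $p_i,a_{ij}$ are affine in $u$ for fixed $v$. The indices $j,l$ again take at most $k$ values. We call each maximum a *block* and its entries *pieces*.

**Definition 2.1.** The *leader* of a block at $x$ is its largest piece, with ties broken by index. The *slack* of any other piece is the value of the leader minus the value of that piece.

(i) $\gamma_i(x)\le\gamma_i'(x)$ are the two smallest slacks over all blocks of $\phi_i$. A missing slack is taken to be $+\infty$.

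(ii) $\nu_i(x)$ is the $v$-gradient of the difference of pieces that gives $\gamma_i(x)$.

(iii) The *frozen residual* $\phi_{i,c}$ is the polynomial obtained by replacing every block by its leader at $c$. The matrix $J(c)$ has rows $J_i(c)=\nabla\phi_{i,c}(c)^T$.

We count arithmetic operations and comparisons on real numbers. Minimizers and minimum values are represented exactly, as algebraic numbers over the input. Chebyshev nodes are treated as given constants.

**Proposition 2.1** ([21, Theorem 15.2], applied in each variable). *Let $G$ be continuous on a cube $Q$, and let $P$ be its tensor Chebyshev interpolant of degree $L$ in each variable. For every polynomial $\pi$ of degree at most $L$,*

$$
\max_Q|G-P|\le\bigl(1+(1+\log(L+1))^n\bigr)\max_Q|G-\pi|.
$$

**Proposition 2.2** ([2, Chapters 13 and 14]). *Given $s\ge2$ polynomials in $n$ variables of degree at most $q$, where $q\ge2$, each of the following takes $(sq)^{O(n)}$ operations:*

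- *listing their realizable sign vectors;*
- *finding the minimum and a minimizer of one of them on a compact set defined by weak sign conditions on the others;*
- *comparing two such minimum values.*

**Proposition 2.3** (Chernoff and Bernstein inequalities, see [4]). *A sum $S$ of independent indicators with mean $\mu$ satisfies*

$$
\mathbb P(S\ge2\mu+t)\le e^{-t},\qquad \mathbb P(S\le\mu/2)\le e^{-\mu/8}.
$$

*If $Y_i$ are independent and centered, with $|Y_i|\le b$ and total variance at most $V$, then*

$$
\mathbb P\Bigl(\Bigl|\sum_i Y_i\Bigr|>\sqrt{2Vt}+bt\Bigr)\le2e^{-t}.
$$

## 3. New algorithm and global convergence

The algorithm has an integer parameter $L$ and uses a sufficiently large absolute integer constant $\kappa\ge6$. For a cube $Q$ with center $c$ and radius $\Delta$, define the kink count and the tolerance by

$$
N(Q)=\#\{i:\gamma_i(c)\le L^4\Delta\},\qquad
\tau(Q)=L^\kappa\Delta\,\bigl\lceil\sqrt{N(Q)}\,\bigr\rceil. \tag{3.1}
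$$

When $N(Q)$ is large, we smooth $F$ by its Chebyshev interpolant $P_Q$ of degree $L$ in each variable, and solve the trust region subproblem

$$
\mu(Q)=\min\ P_Q(c+d)\qquad\text{s.t.}\quad\|d\|_\infty\le\Delta. \tag{3.2}
$$

When $N(Q)$ is small, we keep the counted residuals and replace every other $\phi_i$ by $\phi_{i,c}$. The resulting objective is denoted by $F_Q$.

**Algorithm 1. Branching Adaptive Trust Region Algorithm**

**Step 0.** Put $\Delta_0=L^{-\kappa}$, and divide $X$ into $L^{\kappa n}$ cubes of radius $\Delta_0$, called *roots*. For each root $R$, perform Steps 1–4, starting from $\ell=0$ and $\mathcal A_0=\{R\}$.

**Step 1.** For each $Q\in\mathcal A_\ell$ with $N(Q)\le L^9$, minimize $F_Q$ over $Q$ exactly. Store the minimizer and its value, and remove $Q$ from $\mathcal A_\ell$.

**Step 2.** Solve (3.2) for every remaining cube.

**Step 3.** Let $U_\ell$ be the least of the values stored for $R$ and the numbers $\mu(Q)+\tau(Q)$ of the remaining cubes. Accept a remaining cube $Q$ if $\mu(Q)-\tau(Q)\le U_\ell$.

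**Step 4.** If no cube is accepted, or if $\Delta_\ell\le1/m$, finish with $R$. Otherwise put $\Delta_{\ell+1}=\Delta_\ell/2$, and form $\mathcal A_{\ell+1}$ by dividing each accepted cube into $2^n$ equal cubes. Increase $\ell$ by one and return to Step 1.

**Step 5.** Return a stored point of least value, or the origin if none was stored.

**Remark 3.1.** Once $L$ is large in terms of $n,k,D$, each cube costs $mL^{O(n)}$ operations. Step 2 needs $(L+1)^n$ values of $F$ and one use of Proposition 2.2. In Step 1, the squares of the frozen residuals add up to a single polynomial, and the other residuals involve at most $k^3L^9$ differences of pieces. We list the sign vectors of these differences. On each set given by the corresponding weak inequalities, $F_Q$ is a polynomial, which we minimize.

The analysis uses the following assumption. Theorem 4.2 will show that it holds automatically for perturbed instances of (1.2).

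**Assumption A.** The functions $\phi_1,\dots,\phi_m$ are independent. The vector $\xi$ is standard normal and independent of them, and $L\ge\max\{\log m,1/\sigma\}$. Moreover:

(i) $|a_{ij}|\ge1/L$ on $X$. If $B_i$ is the largest absolute value, gradient norm or Hessian norm on $X$ of the polynomials $p_i,a_{ij},g_{ijl}$, then $\mathbb P(B_i>Lt)\le e^{-t}$ for $t\ge1$.

(ii) For each cube $R\subset X$ of radius at most $1/L$, there is $\rho\in[0,Lm]$ such that, for all $x\in R$, $0<r\le1/L$ and unit vectors $\theta$,

$$
\sum_i\mathbb P\bigl(\gamma_i(x)\le r\bigr)\le\rho r, \tag{3.3}
$$

$$
\sum_i\mathbb P\Bigl(\gamma_i(x)\le r,\ \gamma_i'(x)\ge\tfrac1L,\ |\nu_i(x)^T\theta|\ge\tfrac1L\Bigr)\ge\Bigl(\frac\rho L-1\Bigr)r. \tag{3.4}
$$

(iii) $\mathbb E\,J(x)^TJ(x)\succeq(m/L)I$ for all $x\in X$.

(iv) On each cube in $X$ of radius $\Delta\le1/L$, the function $\mathbb EF$ is within $\Delta$ of a polynomial of degree at most $L$.

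From now on, $L\ge L_0(n,k,D)$ with $L_0$ sufficiently large. We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$ **that does not depend on $\kappa$**. Factors depending on $n,k,D$ are absorbed by a power of $L$. Finitely many such exponents occur, and $\kappa$ is chosen large relative to all of them.

Let $\mathcal Q$ be the deterministic family of all cubes that the algorithm could generate. Since $m\le e^L$,

$$
|\mathcal Q|\le L^{\kappa n}+2(2m)^n\le e^{L^2/10}.
$$

Each cube inherits the number $\rho$ of its root. We call a cube of radius $\Delta$ *dense* if $\rho\Delta\ge L^4$. The root of a dense cube is dense.

If $B_i\le L^3$, a difference of two pieces of $\phi_i$ changes by at most $2\sqrt nL^3\Delta<L^4\Delta$ between $c$ and any point of $Q$. Consequently,

$$
B_i\le L^3\ \text{ and }\ \gamma_i(c)>L^4\Delta\quad\Longrightarrow\quad\text{the leaders of }\phi_i\text{ are constant on }Q. \tag{3.5}
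$$

**Lemma 3.1.** *Under Assumption A, there is an event $\Omega$, determined by $\phi$ and of probability at least $1-e^{-3L^2/4}$, on which the following hold.*

*(a) $B_i\le L^3$ for all $i$.*

*(b) $N(Q)\le2L^4\rho\Delta+L^2$ for all $Q\in\mathcal Q$.*

*(c) For every dense $Q$, the set $I(Q)=\{i:\gamma_i(c)\le\Delta,\ \gamma_i'(c)\ge1/L\}$ satisfies*

$$
|I(Q)|\ge\frac{\rho\Delta}{4L},\qquad
\sum_{i\in I(Q)}|\nu_i(c)^T\theta|\ge\frac{\rho\Delta}{8L^2}\|\theta\|\quad\text{for all }\theta.
$$

*(d) For every dense $Q$, we have $J(c)^TJ(c)\succeq\frac m{2L}I$.*

*Proof.* Part (a) fails for a given $i$ with probability at most $e^{-L^2}$. The same bound holds for (b) and a given cube, by (3.3) and Proposition 2.3.

For (c), fix a unit vector $\theta$. By (3.4), the expected number of $i\in I(Q)$ with $|\nu_i(c)^T\theta|\ge1/L$ is at least $\rho\Delta/(2L)\ge8L^2$. So there are at least $\rho\Delta/(4L)$ such indices, except with probability $e^{-L^2}$. Apply this to an $L^{-6}$-net of the unit sphere with at most $(3L^6)^n$ elements. Under (a), we have $\|\nu_i(c)\|\le2L^3$. Hence, for every unit $\theta$, at least $\rho\Delta/(4L)$ indices in $I(Q)$ satisfy $|\nu_i(c)^T\theta|\ge1/(2L)$.

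For (d), density and $\rho\le Lm$ give $m\ge L^\kappa$. Put $M_i=J_i(c)^TJ_i(c)$ and $\widetilde M_i=M_i\mathbf 1\{B_i\le L^3\}$. By Assumption A(i) and the Cauchy–Schwarz inequality,

$$
\|\mathbb E(M_i-\widetilde M_i)\|\lesssim e^{-L^2/2}.
$$

Since $\|\widetilde M_i\|\lesssim1$, Bernstein's inequality for each entry gives

$$
\Bigl\|\sum_i(\widetilde M_i-\mathbb E\widetilde M_i)\Bigr\|\lesssim\sqrt m\le mL^{-\kappa/2},
$$

except with probability $2n^2e^{-L^2}$. Together with (a) and Assumption A(iii), this proves (d) for large $\kappa$.

A union bound over indices, cubes and net points finishes the proof. $\square$

By (b), every cube that reaches Step 2 is dense on $\Omega$. No cube of radius at most $1/m$ is dense, because $\rho\le Lm$.

**Lemma 3.2.** *Under Assumption A, there is an event $\Omega'\subset\Omega$ of probability at least $1-e^{-L^2/2}$ on which $\|\xi\|_\infty\le2L$ and*

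$$
\max_Q|F-P_Q|\le\tau(Q)\quad\text{for every dense }Q\in\mathcal Q. \tag{3.6}
$$

*Proof.* Fix a dense cube and put

$$
q_i=\tfrac12(\phi_{i,c}+\sigma\xi_i)^2,\qquad
\delta_i=\tfrac12f_i^2-q_i,\qquad
\chi_i=\mathbf 1\{B_i\le L^3,\ |\xi_i|\le2L\}.
$$

We have $\delta_i(c)=0$, and $\delta_i$ has a Lipschitz constant $\Lambda_i\le C(k)(1+B_i+|\xi_i|)^4$ on $Q$. Thus $\chi_i\Lambda_i\lesssim1$ and $\mathbb E\Lambda_i^2\lesssim1$.

By (3.5), $\chi_i\delta_i$ vanishes on $Q$ unless $\gamma_i(c)\le L^4\Delta$. Using (3.3), we get for each $x\in Q$

$$
|\chi_i\delta_i(x)|\lesssim\Delta,\qquad
\sum_i\mathbb E(\chi_i\delta_i(x))^2\lesssim\Delta^2\rho\Delta.
$$

Since $\rho\Delta\ge1$, Bernstein's inequality yields

$$
\Bigl|\sum_i\bigl(\chi_i\delta_i(x)-\mathbb E\chi_i\delta_i(x)\bigr)\Bigr|\lesssim\Delta\sqrt{\rho\Delta}, \tag{3.7}
$$

except with probability $2e^{-L^2}$.

Let $\Omega'$ be the event that $\Omega$ holds, that $\|\xi\|_\infty\le2L$, and that (3.7) holds on a grid of mesh $\Delta/m$ in every dense cube. Each grid has $(2m+1)^n\le e^{L^2/10}$ points, so $\Omega'$ has the stated probability. The sum in (3.7) has Lipschitz constant $\lesssim m$. Hence, on $\Omega'$, the estimate extends to all of $Q$.

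On $\Omega'$ all $\chi_i$ equal one. Also, by the Cauchy–Schwarz inequality,

$$
\sum_i|\mathbb E(1-\chi_i)\delta_i(x)|\lesssim m\Delta e^{-L^2/2}\le\Delta.
$$

Therefore (3.7) remains true with the factors $\chi_i$ deleted. Now write

$$
F=\sum_i(q_i-\mathbb Eq_i)+\mathbb EF+\sum_i(\delta_i-\mathbb E\delta_i).
$$

The first term is a polynomial of degree at most $4D\le L$, and Assumption A(iv) applies to the second. Proposition 2.1 gives

$$
\max_Q|F-P_Q|\lesssim\Delta\sqrt{\rho\Delta}.
$$

Finally $N(Q)\ge|I(Q)|\ge\rho\Delta/(4L)$, which proves (3.6) for large $\kappa$. $\square$

**Theorem 3.1.** *Let Assumption A hold, and put $F_R^*=\min_RF$. On $\Omega'$, Algorithm 1 returns a global minimizer of $F$ on $X$. Moreover, on $\Omega'$ every accepted cube $Q$ of a root $R$ is dense and satisfies*

$$
\min_QF\le F_R^*+L^{\kappa+3}\Delta\sqrt{\rho\Delta}. \tag{3.8}
$$

*Proof.* By (3.5), $F_Q=F$ on $Q$. So the stored values are values of $F$, and (3.6) gives $U_\ell\ge F_R^*$.

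Consider a cube of $\mathcal A_\ell$ containing a minimizer of $F$ on $R$. If it is removed in Step 1, then the value $F_R^*$ is stored. Otherwise

$$
\mu(Q)-\tau(Q)\le F_R^*\le U_\ell,
$$

so the cube is accepted. It is dense, so $\Delta_\ell>1/m$, and one of its children in $\mathcal A_{\ell+1}$ contains the minimizer. As the number of levels is finite, the value $F_R^*$ is eventually stored. This proves the first assertion.

Let $\bar\tau$ be the largest tolerance among the remaining cubes at level $\ell$. Either $F_R^*$ has been stored, or a remaining cube contains a minimizer. In both cases $U_\ell\le F_R^*+2\bar\tau$. An accepted cube therefore satisfies

$$
\min_QF\le\mu(Q)+\tau(Q)\le F_R^*+4\bar\tau.
$$

Lemma 3.1(b) gives $\bar\tau\le2L^{\kappa+2}\Delta\sqrt{\rho\Delta}$, and (3.8) follows. $\square$

## 4. Near-linear complexity

It remains to show that few cubes satisfy (3.8). We first construct a short linear combination of the residuals that has a conical well at a prescribed cube. Displacements are split as $d=(d_u,d_v)$.

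**Lemma 4.1.** *Let Assumption A and the event $\Omega$ hold, and let $Q$ be a dense cube with root $R$. There is $h\in\mathbb R^m$, depending only on $\phi$ and $Q$, with $\|h\|\lesssim\sqrt{\rho\Delta}$, such that for all $x'\in Q$ and $x=c+d\in R$,*

$$
h^T\bigl(\phi(x)-\phi(x')\bigr)\ge\rho\Delta\left[\frac{\|d_v\|}{16L^3}-L^{C}\bigl(\Delta+\Delta_0\|d\|\bigr)\right]. \tag{4.1}
$$

*The absolute constant $C$ does not depend on $\kappa$.*

*Proof.* Put $I=I(Q)$ and $J=J(c)$. We have $|I|\le N(Q)\lesssim\rho\Delta$ and $\|d\|\le2\sqrt n\Delta_0$.

A difference of pieces varies on $R$ by at most $4\sqrt nL^3\Delta_0<1/L$. So, for $i\in I$, only the piece with slack $\gamma_i(c)$ can overtake its leader on $R$. Using $\max\{a,b\}=\frac12(a+b+|a-b|)$, we can write

$$
\phi_i(x)=\pi_i(x)+\tfrac12\alpha_i(x)|w_i(v)|\qquad(x\in R).
$$

Here $\pi_i$ is a polynomial whose gradient and Hessian have norms $\lesssim1$, and $\alpha_i$ is one of the $a_{ij}$. At the center $c$, the polynomial $w_i$ has value in $[0,\Delta]$ and gradient $\nu_i(c)$. The sign of $\alpha_i$ is constant by Assumption A(i).

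Set $h_i^0=\operatorname{sign}\alpha_i$ for $i\in I$, and $h_i^0=0$ otherwise. Define

$$
b=\sum_{i\in I}h_i^0\nabla\pi_i(c),\qquad h^1=-J(J^TJ)^{-1}b,\qquad h=h^0+h^1.
$$

Then $\|b\|\lesssim\rho\Delta$, and Lemma 3.1(d) gives $\|h^1\|_\infty\lesssim\rho\Delta/m$. Since $\rho\Delta\le Lm$, it follows that $\|h\|\lesssim\sqrt{\rho\Delta}$.

The identity $J^Th^1=-b$ cancels the linear terms, so

$$
h^T\phi(x)=\text{const}+\frac12\sum_{i\in I}|\alpha_i(x)|\,|w_i(v)|+E(x), \tag{4.2}
$$

where

$$
E(x)=\sum_{i\in I}h_i^0\bigl(\pi_i(x)-\pi_i(c)-\nabla\pi_i(c)^Td\bigr)+\sum_{i=1}^mh_i^1\bigl(\phi_i(x)-\phi_i(c)-J_id\bigr).
$$

The first sum in $E$ has absolute value $\lesssim\rho\Delta\|d\|^2$. In the second sum, the bracket has absolute value $\lesssim\|d\|^2$ for each $i$ not counted by $N(R)$, by (3.5). For the other indices it is $\lesssim\|d\|$, and there are $N(R)\lesssim m\Delta_0$ of them. Hence

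$$
|E(x)|\lesssim\rho\Delta\,\Delta_0\|d\|.
$$

Next, $|w_i(v)|\ge|\nu_i(c)^Td_v|-\Delta-L^3\|d\|^2$ and $|\alpha_i|\ge1/L$. By Lemma 3.1(c), the middle term of (4.2) is at least

$$
\frac{\rho\Delta}{16L^3}\|d_v\|-|I|\bigl(\Delta+L^3\|d\|^2\bigr).
$$

At a point $x'\in Q$, both nonconstant terms of (4.2) have absolute value $\lesssim\rho\Delta\cdot\Delta$. Subtracting gives (4.1). $\square$

The kinks do not depend on $u$. These variables are controlled by convexity.

**Lemma 4.2.** *Let Assumption A and the event $\Omega$ hold, let $\|\xi\|_\infty\le2L$, and let $R$ be a dense root. For $x=(u,v)$ and $x'=(u',v')$ in $R$,*

$$
\|u-u'\|\lesssim\|v-v'\|+\sqrt{\frac{F(x)+F(x')-2F_R^*}{m}}.
$$

*Proof.* We may assume that $u$ is nonempty. The matrix $A(v)=\partial_u\phi(u,v)$ does not depend on $u$, and its rows have norms and Lipschitz constants $\lesssim1$. At the center of $R$ it consists of columns of $J$. Across $R$ it changes in norm by $\lesssim\sqrt m\Delta_0$. For large $\kappa$, Lemma 3.1(d) therefore gives $A(v)^TA(v)\succeq\frac m{4L}I$ throughout $R$.

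Let $u(v)$ minimize the strongly convex quadratic $F(\cdot,v)$ over the $u$-projection of $R$. Then

$$
F(x)-F_R^*\ge\frac m{8L}\|u-u(v)\|^2,
$$

and likewise for $x'$. The gradient $\nabla_uF=A^Tf$ has Lipschitz constant $\lesssim m$ in $v$. Adding the variational inequalities for $u(v)$ and $u(v')$ gives

$$
\frac m{4L}\|u(v)-u(v')\|^2\lesssim m\|v-v'\|\,\|u(v)-u(v')\|.
$$

The triangle inequality finishes the proof. $\square$

**Lemma 4.3** (Isolation). *Let Assumption A hold. Fix $\phi$ in $\Omega$, a root $R$, a level whose cubes are dense, and $T\ge1$. Let $Z$ be the number of cubes $Q\subset R$ of this level with*

$$
\min_QF\le F_R^*+T\Delta\sqrt{\rho\Delta}. \tag{4.3}
$$

*Then $\mathbb E_\xi\bigl[Z\,\mathbf 1\{\|\xi\|_\infty\le2L\}\bigr]\le(L^CT)^n$ for an absolute constant $C$.*

*Proof.* Write $F^\xi$ to show the dependence on $\xi$. Let $\mathcal E_Q$ be the set of $\xi$ that satisfy (4.3) and $\|\xi\|_\infty\le2L$. Take $h$ from Lemma 4.1, and put

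$$
\beta=L^{-C_1}\sqrt{\rho\Delta},\qquad \tilde h=\frac{\beta}{\sigma\rho\Delta}\,h.
$$

Since $1/\sigma\le L$, we can choose the absolute constant $C_1\ge0$ so that $\|\tilde h\|\le1/L$. The least squares structure gives the exact identity

$$
F^{\xi+\tilde h}(x)=F^\xi(x)+\sigma\tilde h^T\phi(x)+\text{const}. \tag{4.4}
$$

Let $\xi\in\mathcal E_Q$ and $F=F^\xi$. Let $x'$ minimize $F$ on $Q$, and let $x=c+d$ be any minimizer of $F^{\xi+\tilde h}$ on $R$. Put $\eta=T\Delta+\Delta_0\|d\|$. By (4.4),

$$
F(x)+\sigma\tilde h^T(\phi(x)-\phi(x'))\le F(x').
$$

Inserting (4.1) and (4.3), we obtain

$$
\bigl(F(x)-F_R^*\bigr)+\frac{\beta}{16L^3}\|d_v\|\lesssim\beta\eta.
$$

Both terms on the left are nonnegative, so $\|d_v\|\lesssim\eta$. Furthermore $\beta\le\rho\Delta\le Lm\eta$. Thus $F(x)-F_R^*$ and $F(x')-F_R^*$ are both $\lesssim m\eta^2$. Lemma 4.2 now gives

$$
\|d\|\le L^{C_2}\bigl(T\Delta+\Delta_0\|d\|\bigr),
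$$

with $C_2$ independent of $\kappa$ and $T$. For $\kappa\ge C_2+1$, this implies $\|d\|\le2L^{C_2}T\Delta$.

We have proved that $\mathcal E_Q+\tilde h\subset\mathcal G_Q$, where

$$
\mathcal G_Q=\{\xi:\text{every minimizer of }F^\xi\text{ on }R\text{ is within }2L^{C_2}T\Delta\text{ of }c\}.
$$

The vector $\tilde h$ does not depend on $\xi$. Translating the Gaussian density gives

$$
\mathbb P_\xi(\mathcal G_Q)\ge\mathbb E_\xi\Bigl[\mathbf 1_{\mathcal E_Q}\,e^{-\tilde h^T\xi-\|\tilde h\|^2/2}\Bigr]
\ge e^{-3}\Bigl(\mathbb P_\xi(\mathcal E_Q)-e^{-2L^2}\Bigr),
$$

because $\mathbb P(\tilde h^T\xi>2)\le e^{-2L^2}$.

The centers of the cubes form a grid of mesh $2\Delta$. So each $\xi$ belongs to at most $(2L^{C_2}T+1)^n$ of the sets $\mathcal G_Q$. Summing over $Q$,

$$
\sum_Q\mathbb P_\xi(\mathcal E_Q)\le e^3(2L^{C_2}T+1)^n+|\mathcal Q|e^{-2L^2},
$$

which proves the lemma. $\square$

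**Theorem 4.1.** *Let Assumption A hold with $L\ge L_0(n,k,D)$. Then Algorithm 1 returns a global minimizer of $F$ on $X$ with probability at least $1-e^{-L^2/2}$. Its expected number of operations is at most $mL^{Cn}$, where $C$ is an absolute constant.*

*Proof.* The first assertion follows from Lemma 3.2 and Theorem 3.1.

There are $L^{\kappa n}$ roots and at most $3L$ levels. Apply Lemma 4.3 with $T=L^{\kappa+3}$. By (3.8), the event $\Omega'$ contributes $L^{O(n)}$ to the expected number of accepted cubes. Its complement contributes at most $|\mathcal Q|e^{-L^2/2}\le1$. Every processed cube is a root or one of the $2^n$ children of an accepted cube. Remark 3.1 gives the bound. $\square$

We can now prove the main result, in which Assumption A no longer appears.

**Theorem 4.2.** *Take any instance of (1.1)–(1.2) with coefficients in $[-1,1]$. In every $p_i$ and $g_{ijl}$, add independent $N(0,\sigma^2)$ noise to the coefficient of every monomial of degree at most $D$. Run Algorithm 1 with*

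$$
L=\bigl\lceil C_0(\sigma^{-1}\log m)^2\bigr\rceil,
$$

*where $C_0=C_0(n,k,D)$ is sufficiently large. With probability at least $1-m^{-\log m}$, the output is an exact global minimizer of the perturbed problem. The expected number of operations is bounded by (1.3).*

*Proof.* We verify Assumption A with $u$ empty, $a_{ij}=s_{ij}$, and $\sigma\xi_i$ the noise in the constant term of $p_i$. The algorithm does not need to know $\xi$ separately. In this proof, constants may depend on $n,k,D$.

Condition (i) follows from Gaussian tail bounds. The row $J_i(x)$ is the sum of the $N(0,\sigma^2I)$ noise in the linear part of $p_i$ and an independent vector. This gives (iii).

*Condition (ii).* Put $W(x)=\sum_{|\alpha|\le D}x^{2\alpha}$, so that $1\le W\le C$ on $X$. For fixed $i$, the vector $(g_{ijl}(x))_{j,l}$ is normal, with polynomial mean and covariance $\sigma^2W(x)I$. Denote its density by $\psi_{i,x}(t)$.

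For each block $j$ and each ordered pair $l\ne l'$, let $H_{jll'}$ be the set of $t$ for which $t_{jl}=t_{jl'}$ is the maximum of block $j$. Give this set Lebesgue measure in the coordinates other than $t_{jl}$. Let $x_0$ be the center of $R$, let $r_0=C_1\log m$, and put

$$
A=\sum_i\sum_{j,\,l\ne l'}\int_{H_{jll'}\cap\{\|t\|\le r_0\}}\psi_{i,x_0}(t)\,dt.
$$

Each coordinate has density at most $1/\sigma$, so $A\le Cm/\sigma$.

For $\|t\|\le2r_0$, the gradient of $\log\psi_{i,x}(t)$ in $(x,t)$ has norm at most $Cr_0^2/\sigma^2$. Thus, for large $C_0$,

$$
\tfrac12\psi_{i,x_0}(t)\le\psi_{i,x}(t')\le2\psi_{i,x_0}(t)
\quad\text{if }x\in R,\ \|t\|\le r_0,\ \|t'-t\|_\infty\le\tfrac2L. \tag{4.5}
$$

Every vector of piece values with $\gamma_i\le r$ arises from some $t\in H_{jll'}$ by adding a number $s\in[0,r]$ to $t_{jl}$. For large $C_1$, the points with $\|t\|>r_0$ contribute at most

$$
Cmr\sigma^{-1}e^{-r_0^2/(C\sigma^2)}\le r
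$$

to the sum in (3.3). By (4.5), the other points contribute at most $2Ar$. Hence (3.3) holds with $\rho=2A+1\le Lm$.

For the lower bound, take $t\in H_{jll'}$ and $0<s<r$. Add $s+1/L$ to $t_{jl}$, and add $1/L$ to $t_{jl'}$ and to the leader of every other block. The new vector has one slack equal to $s$, and all other slacks are at least $1/L$. It determines $j,l,l',t$ and $s$. Wherever the leaders are fixed, the map is affine and preserves measure. So (4.5) gives

$$
\sum_i\mathbb P\bigl(\gamma_i(x)\le r,\ \gamma_i'(x)\ge1/L\bigr)\ge Ar/2.
$$

The value of a piece and its derivative in the unit direction $\theta$ have a covariance matrix that dominates the contribution of the affine terms,

$$
\sigma^2\begin{pmatrix}1+\|x\|^2&x^T\theta\\ x^T\theta&1\end{pmatrix}.
$$

Its determinant is therefore at least $\sigma^4$. Given all piece values, the derivatives are thus independent normal variables of variance at least $\sigma^2/W(x)$. It follows that $|\nu_i(x)^T\theta|\ge1/L$ with conditional probability at least $1/2$. The left side of (3.4) is at least $Ar/4\ge(\rho/L-1)r$.

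*Condition (iv).* Include the value of the perturbed $p_i$ in the vector $t$. Then $\mathbb Ef_i(x)^2$ is the integral of a fixed function, bounded by $C(1+\|t\|^2)$, against a normal density with polynomial mean $\bar t(x)$ and covariance $\sigma^2W(x)I$.

Let $x\in X$, and let $z\in\mathbb C^n$ satisfy $\|z\|\le\sigma/C$. Then

$$
\|\bar t(x+z)-\bar t(x)\|\le\sigma,\qquad |W(x)/W(x+z)-1|\le\tfrac12.
$$

The formula for the density is holomorphic in $z$. Its modulus is at most $C$ times the density of $N(\bar t(x),2\sigma^2W(x)I)$. Hence $\mathbb EF$ extends holomorphically to this ball, with modulus at most $Cm$.

Apply Cauchy's estimate on complex lines through the center of a cube of radius $\Delta\le1/L$. The Taylor polynomial of degree $L$ has error at most

$$
Cm(C\Delta/\sigma)^{L+1}\le C'm\sigma^{-1}2^{-L}\Delta\le\Delta.
$$

This proves (iv). Theorem 4.1 now applies, and $e^{-L^2/2}\le m^{-\log m}$. $\square$

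## 5. Examples

The first example applies Theorem 4.1 when only the data points are perturbed. The other two show that perturbation does not remove local minimizers, and that the dependence on $\sigma$ cannot be removed either.

**Example 5.1** (Networks and free-knot splines). For $z\in\mathbb R^q$, write $\tilde z=(z,1)$. Consider

$$
f_i(x)=u_0^T\tilde z_i+\sum_{j=1}^ku_j\max\{0,w_j^T\tilde z_i\}-y_i, \tag{5.1}
$$

with or without the affine term $u_0^T\tilde z_i$. To remove scaling, one of the first $q$ entries of each $w_j$ is fixed at $1$ or $-1$. The other entries form $v$. For $q=1$, this is continuous piecewise linear regression with $k$ free knots.

**Proposition 5.1.** *Fix $\sigma$, $\varepsilon>0$, and a compact parameter box with nonempty interior, on which $u_1,\dots,u_k$ are nonzero and the hyperplanes $H_j=\{z:w_j^T\tilde z=0\}$ are pairwise distinct. Let $(z_i,y_i)$ be arbitrary points of $[-1,1]^{q+1}$ plus independent $N(0,\sigma^2I)$ noise. With a suitable $L$, Algorithm 1 finds a global minimizer over the box with probability at least $1-m^{-\log m}$, in $O(m^{1+\varepsilon})$ expected operations.*

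*Proof.* Rescale the box to $X$, and let $-\sigma\xi_i$ be the noise in $y_i$. For a small $\epsilon'\in(0,1)$, we verify Assumption A with $L=\lceil C_0m^{\epsilon'}\rceil$. Constants may depend on the box, $\sigma$ and $\epsilon'$. Condition (i) is immediate.

Since $\gamma_i=\min_j|w_j^T\tilde z_i|$, inequality (3.3) holds with $\rho=km/\sigma$. For (3.4), fix $v$ and a unit direction $\theta$. It changes some $w_j$ by a vector $\theta_j\ne0$. This vector vanishes in the fixed entry, so it is not a multiple of $w_j$. Hence there is a point of $H_j$ at which $\theta_j^T\tilde z$ and all $w_l^T\tilde z$, $l\ne j$, are nonzero.

These quantities stay bounded away from zero on a small ball about that point, also for nearby $(v,\theta)$. For such parameters, the slab $|w_j^T\tilde z|\le r$ meets the ball in a volume at least proportional to $r$. The density of $z_i$ is bounded below on the ball. By compactness in $(v,\theta)$, each probability in (3.4) is at least $c_1r$ for large $L$, with $c_1>0$. This proves (ii).

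For (iii), suppose that a parameter variation $(\dot u,\dot w)$ gives

$$
\dot u_0^T\tilde z+\sum_j\mathbf 1\{w_j^T\tilde z>0\}(\dot u_jw_j+u_j\dot w_j)^T\tilde z=0
$$

for almost all $z$. Comparing the two sides of $H_j$, away from the other hyperplanes, gives $\dot u_jw_j+u_j\dot w_j=0$. The fixed entry forces $\dot u_j=0$. Then $\dot w_j=0$, and finally $\dot u_0=0$. So $\mathbb E J_i^TJ_i$ is positive definite. It is continuous in the parameter and in the unperturbed data point, and compactness gives (iii).

For (iv), write $\phi_i(x)=G(x,\tilde z_i)$, with $G$ positively homogeneous of degree one in its second argument. Let $s$ be an independent variable with a $C^\infty$ density supported in $[1,2]$. Then $Y=s\tilde z_i$ has a density in the Schwartz class, with seminorms bounded uniformly in $i$, and

$$
\mathbb E\phi_i(x)^2=\mathbb EG(x,Y)^2/\mathbb Es^2.
$$

Each term of the expanded square involves at most two of the forms $w_j^TY$. These are linearly independent, so locally in $x$ they can be completed to coordinates that depend smoothly on $x$. In those coordinates the kinks are fixed, and we may differentiate under the integral to any order. Thus every derivative of $\mathbb EF$ of fixed order is $O(m)$ on $X$.

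The Taylor polynomial of degree $\lceil1/\epsilon'\rceil$ consequently has error at most $Cm\Delta^{1+1/\epsilon'}\le\Delta$, for $\Delta\le1/L$ and large $C_0$. Apply Theorem 4.1 with $\epsilon'$ small relative to $\varepsilon/n$. $\square$

**Example 5.2** (Many local minimizers). Let $n\ge2$, $D=1$ and $\sigma\le1/4$. Before perturbation, let every residual be

$$
-\sigma\sqrt{5\pi}+\max\{0,0\}.
$$

Perturb its three affine functions as in Theorem 4.2.

**Proposition 5.2.** *For fixed $n$ and $\sigma$, the expected number of strict local minimizers of $F$ in $X$ is $\Omega(m^{(n-1)/2})$ as $m\to\infty$.*

*Proof.* If $Z_0,Z_1,Z_2$ are independent standard normal variables, then $Z_0+\max\{Z_1,Z_2\}$ has mean $1/\sqrt\pi$ and second moment $2$. Hence

$$
\mathbb EF(x)=m\sigma^2\Bigl(\sqrt{1+\|x\|^2}-\tfrac{\sqrt5}2\Bigr)^2+\text{const}.
$$

Take a point $c$ in the shell $\bigl|\|c\|-\frac12\bigr|\le m^{-1/2}$, and let $J=J(c)$. Then $\mathbb EJ^T\phi(c)=\nabla\mathbb EF(c)=O(\sqrt m)$. For suitable positive constants $c_1,C_1$ and $\eta<1$, and for large $m$, each of the following has probability at least $0.9$:

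- $c_1mI\preceq J^TJ\preceq C_1mI$;
- $\|J^T\phi(c)\|\le C_1\sqrt m$;
- all residuals are affine on the ball of radius $\eta/m$ about $c$.

The first two follow from Chebyshev's inequality. For the third, condition on the slopes of the two pieces. Their difference at $c$ has bounded density, so each kink meets the ball with probability $O(\eta/m)$.

Given $\phi$ with these properties, $\nabla F(c)=J^T\phi(c)+\sigma J^T\xi$ is normal, with density $\Omega(m^{-n/2})$ on the unit ball. So $\|\nabla F(c)\|<c_1\eta$ with probability $\Omega(m^{-n/2})$. In that case $F$ is a strongly convex quadratic on the small ball and has its minimizer in the interior.

The shell contains $\Omega(m^{n-1/2})$ points at mutual distance at least $2/m$. Their balls are disjoint, and summing the probabilities proves the claim. $\square$

On this example, Algorithm 1 finds the global minimizer with polylogarithmically many passes through the data, in expectation.

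**Example 5.3** (Dependence on the noise level). As in [9], we reduce from the clique problem. The randomized exponential time hypothesis excludes a bounded-error algorithm that detects $n$-cliques in graphs with $M$ vertices in time $C(n)M^{o(n)}$, for computable $C$ [5]. In the next statement, algorithms are Turing machines that read the digits of the perturbed coefficients on demand.

**Proposition 5.3.** *Assume the randomized exponential time hypothesis. In the model of Theorem 4.2, no algorithm computes $\min_XF$ to within $\sigma$, with probability at least $3/4$, in expected time $C(n)(m/\sigma)^{o(n)}$ with $C$ computable. This holds even for $D=1$ and one maximum of two pieces per residual.*

*Proof.* Take a graph on $\{1,\dots,M\}$ with at least one edge, where $M\ge n\ge2$ and $M$ is large. Let $S$ consist of the integers $Mi+j$ for all ordered adjacent pairs $(i,j)$. With $t=Mx$, put

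$$
G(x)=\sum_a\operatorname{dist}(t_a,\{1,\dots,M\})+\sum_{a<b}\operatorname{dist}(Mt_a+t_b,S).
$$

If there is an $n$-clique, then $\min_XG=0$. Conversely, suppose that $G(x)<1/M$, and round each $t_a$ to the nearest vertex $i_a$. Then

$$
\operatorname{dist}(Mi_a+i_b,S)\le MG(x)<1\qquad(a<b),
$$

so the $i_a$ form a clique.

The distance to a finite subset of the line equals, up to a constant, the sum of $|t-s|$ over its points $s$ minus the same sum over the midpoints of consecutive points. Therefore

$$
G=G_0+\sum_{i=1}^ms_i|\lambda_i(x)|,
$$

where $G_0$ is known, $s_i=\pm1$, $m\le M^4$, and the $\lambda_i$ are affine with $|\lambda_i|\le4M^2$ on $X$.

Take the residuals $1+s_iM^{-10}|\lambda_i(x)|$, which have the form (1.2), and let $\sigma=M^{-20}$. With probability $1-o(1)$, all coefficient perturbations are at most $M\sigma$ in absolute value. In that case, uniformly on $X$,

$$
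F=\frac m2+M^{-10}(G-G_0)+O(M^{-12}).
$$

The cases $\min G=0$ and $\min G\ge1/M$ are thus distinguished by knowing $\min F$ to within $\sigma$. Stopping the supposed algorithm at a large multiple of its expected time gives a bounded-error clique algorithm with running time $C'(n)M^{o(n)}$. This is a contradiction. $\square$

## 6. Conclusions

For residuals of the form (1.2), with $n,k,D$ fixed, any fixed amount of Gaussian noise in the coefficients allows exact global minimization in nearly linear expected time. The size of the optimal residual and the shape of the mean objective play no role. The kinks that limit the accuracy of a smooth model also isolate the global minimizer to the same accuracy.

The result has limits. It concerns the perturbed instance and counts real arithmetic operations. The output is correct with high probability, but carries no certificate of global optimality. The constants are large, and we make no claim about practical speed. For networks, the proof excludes coinciding kinks and vanishing output weights. We leave open whether these exclusions can be removed, and whether a certificate can be obtained at comparable cost.
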